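# Global convergence to a periodic orbit requires $g-1$ undamped modes in a smooth microgrid with $g$ reference frames

Claude

*Autonomous unpublished manuscript*

**Abstract.** A microgrid should return to a synchronous periodic orbit after a large disturbance. Jiang, Lagoa, Huang and Li state that a shifted passivity condition makes a unique synchronous orbit attract every initial condition. We determine the cost of such a guarantee. Consider any smooth, time-invariant, angle-symmetric closed loop in which each of $g\ge2$ generators carries a reference frame, meaning that none of its controller states is fixed by all rotations. If a synchronous orbit is globally attractive, then it has at least $g-1$ undamped modes besides the phase mode, and the distance to it has infinite time integral along almost every solution. Both bounds are sharp. For every $g\ge2$ and every voltage controller meeting the passivity condition, we construct a star microgrid with full electromagnetic dynamics that has exactly $g-1$ undamped modes and converges from every initial condition with error $O(1/t)$. The construction uses tuned shunts and set points, large unequal damping, and bounded inertia. For $g\ge3$, an arbitrarily small retuning keeps the orbit unique but reduces its basin to measure zero, for all inertias. Passivity and uniqueness therefore do not imply global convergence.

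## 1. Introduction

Primary control has to bring the distributed energy resources (DERs) of a microgrid back to a common frequency. The steady state is a periodic orbit, and the strongest possible guarantee is that it attracts every initial condition. Jiang, Lagoa, Huang and Li [1] state this guarantee for swing-equation DERs with a shifted passive voltage controller, provided that the circular limit cycle is unique. The statement places no restriction on inertia or topology. A related global claim for synchronous machines appears in [2], while the later work [3] proves local orbital stability with additional angle feedback.

Existing results do not say when such a guarantee can hold.

1) Nonlocal results for droop control [4], virtual oscillators [5] and synchronous generators [6] are *almost* global. The usual explanation is the topological obstruction to global asymptotic stability [7]. It does not apply to [1], which claims attractivity without Lyapunov stability. The equation $\dot\theta=1-\cos\theta$ shows that this weaker property is possible on a circle.

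2) Attractors that are not stable have been studied by topological methods [8]. These concern continuous flows and do not involve the linearization.

3) Bendixson-type criteria play volume contraction against cycles that cannot shrink, and give lower bounds on the dimension of attractors [9–11]. They are the closest tools to ours, but do not by themselves give a test on the operating point.

In this paper, we show that attractivity lets the spectrum of the orbit alone control volume contraction throughout its basin. This turns the topological obstruction into a count of undamped modes. We then attain the count within the model of [1]. The contributions are as follows.

- For smooth, time-invariant, angle-symmetric controllers of any finite order, with or without communication, global attractivity with $r\ge2$ reference frames forces at least $r-1$ undamped modes. It also rules out an error of order $t^{-1-\epsilon}$ on any set of initial conditions of positive measure (Proposition 1).
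- For $g$ swing-equation DERs, a locally attractive orbit with $k<g-1$ undamped modes fails to attract a set of codimension at most $k+1$ (Proposition 2).
- A specially tuned star microgrid attains the mode count and the rate $1/t$. Microgrids in the same family contradict the main proposition of [1] (Proposition 3).

Section 2 gives the preliminaries and Section 3 the model. The lower bounds are proved in Section 4. The example is designed in Section 5 and analyzed in Section 6. Section 7 concludes.

**Notation.** The imaginary unit is $j$, and $\mathbb T=\mathbb R/2\pi\mathbb Z$. Smooth means $C^\infty$. The Hermitian part of $\mathbf A$ is $\mathrm{He}\{\mathbf A\}$, and its $m$-th exterior power is $\wedge^m\mathbf A$. We write $h(\psi)=1-\cos\psi$. Differential inequalities for locally Lipschitz functions hold for almost every $t$.

## 2. Preliminaries

### 2.1 Symmetry and circular limit cycle

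Let $\mathcal X$ be a connected $N$-dimensional manifold without boundary, with a complete Riemannian metric. Let $\mathcal T(\tau)$, $\tau\in\mathbb T$, be a smooth circle action with generator $\mathcal G$. Let $f$ be a smooth vector field whose flow $\Phi_t$ commutes with $\mathcal T$.

**Definition 1.** A *circular limit cycle* is a nonconstant solution $\mathcal T(\bar\omega t)\bar{\mathbf x}$. Its orbit is denoted by $\Gamma$. The *basin* $\mathcal B$ consists of the points whose solutions exist for all $t\ge0$ and approach $\Gamma$. The orbit is *attractive* if $\mathcal B$ is a neighborhood of $\Gamma$, in which case $\mathcal B$ is open. It is *globally attractive* if $\mathcal B=\mathcal X$.

**Definition 2.** The *modes* of $\Gamma$ are the eigenvalues of the linearization of $f-\bar\omega\mathcal G$ at $\bar{\mathbf x}$, counted with algebraic multiplicity. One zero eigenvalue is the phase mode. The number of further eigenvalues on the imaginary axis, called *undamped modes*, is denoted by $k$.

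Let $\lambda_1\ge\dots\ge\lambda_N$ be the real parts of the modes. They are the Lyapunov exponents of $\Gamma$, because the flows of $f$ and $f-\bar\omega\mathcal G$ agree at time $2\pi/|\bar\omega|$.

We use two standard facts about a Poincaré map $\mathcal P$ of $\Gamma$, with its fixed point at the origin.

- **(F1)** If $\lambda_1>0$, the points whose iterates stay near the origin lie in a $C^1$ submanifold of positive codimension [12, Theorem III.7].
- **(F2)** If $\lambda_1=0$ and $k\ge1$, there are $C^2$ local coordinates $(y,y')\in\mathbb R^k\times\mathbb R^{N-1-k}$ in which the $y$-component of $\mathcal P$ is a function $F(y)$ of $y$ alone. The eigenvalues of $\partial F(0)$ have modulus one [13, Section 5.1].

The solutions that meet a null subset of the Poincaré section fill a null subset of $\mathcal X$. By (F1), $\lambda_1>0$ therefore implies that $\mathcal B$ has measure zero. In particular, an attractive orbit satisfies
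$$\lambda_1=\dots=\lambda_{k+1}=0,\qquad \lambda_i<0\ \text{ for } i>k+1. \tag{1}$$

### 2.2 Volume growth in the basin

The next lemma needs no Lyapunov stability. Its first estimate is an elementary case of the uniform growth bounds in [14], and its last assertion uses the Bendixson-type argument of [9–11].

**Lemma 1.** *Let $\Gamma$ be attractive, $K\subset\mathcal B$ compact, $1\le m\le N$ and $\epsilon>0$. Then $\bigcup_{t\ge0}\Phi_t(K)$ is relatively compact, and for some $C$,*
$$\|{\wedge^m}\partial\Phi_t(\mathbf x)\|\le Ce^{(\lambda_1+\dots+\lambda_m+\epsilon)t},\qquad \mathbf x\in K,\ t\ge0. \tag{2}$$
*If $m>k+1$, every closed $m$-form on $\mathcal X$ has zero integral over every smooth $m$-cycle in $\mathcal B$.*

*Proof.* Let $a_t(\mathbf x)$ be the left side of (2) multiplied by $e^{-(\lambda_1+\dots+\lambda_m+\epsilon)t}$. It is continuous, and $a_{t+s}(\mathbf x)\le a_s(\Phi_t\mathbf x)\,a_t(\mathbf x)$.

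By Floquet theory, $a_t\to0$ uniformly on $\Gamma$. So there are $t_0>0$ and an open neighborhood $U$ of $\Gamma$, with compact closure in $\mathcal B$, such that $a_{t_0}<1/2$ on $U$. Every solution in $\mathcal B$ eventually stays in $U$. Hence each $\mathbf x\in K'=K\cup\overline U$ has a time $t\ge1$ at which
$$\Phi_t\mathbf x\in U\quad\text{and}\quad a_t(\mathbf x)<1 .$$

Both conditions are open in $\mathbf x$. By compactness, these times can be chosen in a fixed interval $[1,t_1]$. Any forward trajectory from $K'$ splits into such steps and a remainder of duration at most $t_1$. It therefore stays in $\Phi_{[0,t_1]}(K')$, and $a_t\le\max_{[0,t_1]\times K'}a$. This proves the first two assertions.

Now let $m>k+1$, let $\Omega$ be a closed $m$-form, and let $Z$ be a cycle in $\mathcal B$. Homotopy invariance gives $\int_Z\Omega=\int_Z\Phi_t^*\Omega$ for all $t\ge0$. The form $\Omega$ is bounded on the forward orbit of $Z$. By (1) and (2) with small $\epsilon$, the right side tends to zero. $\square$

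## 3. Model of the microgrid system with DER control

### 3.1 DER generators and network

We recall the model of [1] in the stationary frame. DER $e\in\{1,\dots,g\}$ has the swing equation
$$\dot\theta_e=\omega_e,\qquad J_e\dot\omega_e=-D_e(\omega_e-\omega_{\rm nom})-p_e,\qquad p_e=\frac{V_{\rm nom}\Re\{I_{t,e}e^{-j\theta_e}\}-P_e}{\omega_{\rm nom}}, \tag{3}$$
with $J_e,D_e>0$. Dropping the index and writing $E=V_{\rm nom}e^{j\theta}$, its filter and voltage controller are
$$\begin{aligned}
L_c\dot I_b&=-R_cI_b+V_o-V_b, & \dot\beta&=E-jXI_t-V_o,\\
C_f\dot V_o&=I_t-I_b, & \dot\xi&=j\omega_{\rm nom}\xi+K_{iv}\beta,\\
L_f\dot I_t&=-R_fI_t-V_o+\tfrac12V_{dc}\,\mathbf K[I_b,V_o,I_t,\beta,\xi]^{\mathsf T}.
\end{aligned} \tag{4}$$
The current $I_b$ enters a bus with voltage $V_b$. Buses are joined by dynamic $R$–$L$ lines. Each bus has a shunt capacitor and a static load that commutes with rotations.

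The following is the shifted passivity condition of [1, Section 6]. We need it only for the example.

**Assumption 1.** Let $\mathbf x_2=[V_o,I_t,\beta,\xi]^{\mathsf T}$. For some Hermitian $\mathbf Q\succ0$, the storage $\frac12L_c|I_b|^2+\frac12\mathbf x_2^*\mathbf Q\mathbf x_2$ has a negative definite derivative along (4) when $E=V_b=0$.

This assumption implies $R_c>0$ and $K_{iv}\ne0$. It is verified numerically in [1] and can also be met directly. If $K_{iv}\neq0$ and $X\omega_{\rm nom}C_f\ne1$, the $\mathbf x_2$-subsystem is controllable. Any stabilizing gain, with $\mathbf Q$ a Lyapunov matrix, then works for large $R_c$.

### 3.2 Angle symmetry and reference frames

The lower bound applies to a much larger class than (3)–(4).

**Assumption 2.** The state space is $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_g\times\mathbb C^n$. Each $\mathcal X_e$ is a connected finite-dimensional manifold without boundary, with a smooth circle action. The closed loop is a smooth time-invariant vector field that commutes with simultaneous rotation of all factors, where $\mathbb C^n$ is rotated by $e^{j\tau}$.

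**Definition 3.** DER $e$ *carries a reference frame* if no point of $\mathcal X_e$ is fixed by all rotations. The number of such DERs is denoted by $r$.

For (3)–(4) with smooth loads, $\mathcal X_e=\mathbb T\times\mathbb R$ and $r=g$. The next lemma shows that a different choice of controller manifold cannot remove the topology carried by an angle. Its proof is the standard argument behind the Gysin sequence.

**Lemma 2.** *Under Assumption 2, if $r\ge1$, there are $m\ge r$, a closed $m$-form $\Omega$ and a smooth $m$-cycle $Z$ in $\mathcal X$ with $\int_Z\Omega\ne0$.*

*Proof.* Consider a factor without fixed points, on which $\mathcal G$ vanishes nowhere. An invariant metric gives an invariant 1-form $\Theta$ with $\Theta(\mathcal G)=1$. Call a form *basic* if it is invariant and its contraction $\iota_{\mathcal G}$ vanishes. Then $\mathrm d\Theta$ is basic.

Let $l\ge0$ be the largest integer such that $(\mathrm d\Theta)^l$ is not the differential of a basic form. It exists because $(\mathrm d\Theta)^0=1$ and high powers vanish. Write $(\mathrm d\Theta)^{l+1}=\mathrm d\Theta'$ with $\Theta'$ basic. The form
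$$\Omega_e=\Theta\wedge(\mathrm d\Theta)^l-\Theta'$$
is closed and invariant, and $\iota_{\mathcal G}\Omega_e=(\mathrm d\Theta)^l$.

Suppose that $\Omega_e=\mathrm d\Xi$. After averaging, $\Xi$ is invariant, and Cartan's formula gives $(\mathrm d\Theta)^l=-\mathrm d\,\iota_{\mathcal G}\Xi$. Since $\iota_{\mathcal G}\Xi$ is basic, this contradicts the choice of $l$.

By de Rham's theorem, $\Omega_e$ has nonzero integral over a cycle of dimension $2l+1\ge1$. Take the product of these forms and cycles over the $r$ factors, with points in the other factors. $\square$

## 4. Lower bounds for global convergence

**Proposition 1.** *Let Assumption 2 hold, and let the orbit $\Gamma$ of a circular limit cycle be globally attractive. Then:*

*(i) $r\ge1$ and $k\ge r-1$.*

*(ii) If $r\ge2$, then $\int_0^\infty\operatorname{dist}(\Phi_t\mathbf x,\Gamma)\,dt=\infty$ for almost every $\mathbf x$.*

*(iii) If $r\ge2$, there are $\delta>0$ and a compact set $K$ such that*
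$$\lim_{t\to\infty}\frac1t\log\operatorname{vol}\{\mathbf x\in K:\operatorname{dist}(\Phi_t\mathbf x,\Gamma)>\delta\}=0.$$

*Proof.* (i) If $r=0$, the fixed points of the rotation form a nonempty closed set disjoint from $\Gamma$. This set is invariant under the flow, which contradicts global attractivity. So $r\ge1$. Lemmas 1 and 2 then give $r\le m\le k+1$.

(ii) By (i) and (1), fact (F2) applies. Choose a small ball $|y|\le y_0$ on which $F$ is injective and $|\det\partial F(y)|\ge e^{-C|y|}$. For $M\in\mathbb N$, define
$$\Sigma_M=\Big\{y:\ |F^n(y)|\le y_0\text{ for all }n\ge0,\ \ \sum_{n\ge0}|F^n(y)|\le M\Big\}.$$
Every measurable $\mathcal S\subset\Sigma_M$ satisfies $\operatorname{vol}F^n(\mathcal S)\ge e^{-CM}\operatorname{vol}\mathcal S$ for all $n$. However, $F^n\to0$ pointwise on $\Sigma_M$. If $\Sigma_M$ had positive measure, Egorov's theorem would give uniform convergence on a subset of positive measure, a contradiction. So every $\Sigma_M$ is null.

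Each solution eventually crosses the Poincaré section at successive iterates of $\mathcal P$. By Gronwall's inequality, its distance to $\Gamma$ stays comparable to the distance at a crossing for a fixed time afterwards. If the integral is finite, the crossing distances are summable. The solution then meets the null set $\bigcup_M\Sigma_M\times\mathbb R^{N-1-k}$ of the section. Such solutions fill a null set.

(iii) Take $Z$ and $\Omega$ from Lemma 2, with $m\ge2$. Choose $\delta$ so that the closed $2\delta$-neighborhood of $\Gamma$ lies in a tubular neighborhood. The latter deformation retracts onto a circle, so it cannot contain $\Phi_t(Z)$. Thus, for each $t$, some $\mathbf x_t$ in the support of $Z$ satisfies $\operatorname{dist}(\Phi_t\mathbf x_t,\Gamma)>2\delta$.

Let $K$ be the closed 1-neighborhood of that support. By (1) and (2), $\|\partial\Phi_t\|\le Ce^{\epsilon t}$ on $K$. Hence the ball of radius $\min\{1,\delta e^{-\epsilon t}/C\}$ about $\mathbf x_t$ lies in the set being measured. Its volume is at least a constant times $e^{-\epsilon Nt}$, and $\epsilon>0$ is arbitrary. $\square$

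With fewer undamped modes, the failure cannot be confined to a set of high codimension.

**Proposition 2.** *Let Assumption 2 hold with $\mathcal X_e=\mathbb T\times\mathbb R$ for every $e$, the rotation shifting the angle. If $\Gamma$ is attractive and $k<g-1$, then $\mathcal X\setminus\mathcal B$ has Hausdorff dimension at least $N-k-1$.*

*Proof.* Use $\theta_1$, the differences $\theta_e-\theta_1$, the frequencies, and the electrical states multiplied by $e^{-j\theta_1}$ as coordinates. The symmetry then shifts only $\theta_1$.

Vary $\theta_1$ and $k+1$ of the differences while fixing all other coordinates. The resulting $(k+2)$-torus has nonzero integral against the product of its angle forms. By Lemma 1, it meets $\mathcal X\setminus\mathcal B$. By symmetry, it does so at every value of $\theta_1$. The smooth projection that forgets these $k+1$ differences therefore maps $\mathcal X\setminus\mathcal B$ onto a manifold of dimension $N-k-1$. $\square$

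Two comments follow. First, the cost is paid outside any set of measure zero. Part (ii) excludes an error $O(t^{-1-\epsilon})$ for almost every solution. Part (iii) says that the volume of unsettled initial conditions decays more slowly than any exponential. For the almost globally convergent equation $\dot\theta=-\sin\theta$, that volume decays like $e^{-t}$.

Second, global attractivity with $k=0$ requires $r=1$, that is, a single master. This case occurs when one clock drives a stable linear network. On the other hand, part (i) with $g=1$ shows that any DER that converges globally when operated alone carries a reference frame. If all $g$ units have this stand-alone guarantee, the bound is $k\ge g-1$.

## 5. Design of an extremal microgrid

Fix $g\ge2$ and put $q=g-1$. All DERs share the parameters and gain in (4), subject to Assumption 1. DER $g$ is the *hub* and DERs $1,\dots,q$ are the *leaves*.

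Phase oscillators on stars with a phase lag are studied in [15]. The mechanism used here is visible in the model $\dot\psi_i=h(\psi_i)-\frac1{2q}\sum_lh(\psi_l)$. The sum of the $\psi_i$ increases until synchronization, while no $\psi_i$ can cross a multiple of $2\pi$ upwards. We build this mechanism into the electromagnetic model.

### 5.1 Network and set points

Connect each DER bus $e$ to a central bus $0$ by a line. Give every bus a capacitor and a resistive load. At frequency $\omega_{\rm nom}$, let $z$ be the line impedance and $a_e$ the total shunt admittance at bus $e$. Any values with positive real and imaginary parts are realizable. Define
$$z_c=R_c+j\omega_{\rm nom}L_c,\qquad \mu=1-X\omega_{\rm nom}C_f,\qquad \Delta=\mu z_c+jX.$$
We have $\Delta\ne0$: either $\Re\Delta=\mu R_c\neq0$, or $\mu=0$ and $X\ne0$.

In a sinusoidal steady state at $\omega_{\rm nom}$, (4) gives $\beta=0$ and $V_o=E-jXI_t$. Consequently,
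$$\Delta I_b=E-\mu V_b,\qquad \Delta I_t=(1+j\omega_{\rm nom}C_fz_c)E-V_b. \tag{5}$$
Put
$$w_e=a_e+\frac\mu\Delta+\frac1z\quad(1\le e\le g),\qquad w_0=a_0+\frac gz-\sum_{e=1}^g\frac1{z^2w_e}.$$
Kirchhoff's current law gives the bus voltages
$$V_e=\frac1{w_e}\Big(\frac{E_e}\Delta+\frac{V_0}z\Big),\qquad V_0=\sum_{e=1}^g\frac{E_e}{\Delta zw_ew_0}.$$
Let $Y_{el}$ be $V_{\rm nom}^2/\omega_{\rm nom}$ times the coefficient of $E_l$ in $I_{t,e}$. By (5),
$$Y_{el}=-\frac{V_{\rm nom}^2}{\omega_{\rm nom}\Delta^2z^2w_ew_lw_0},\qquad e\ne l.$$

Choose $\chi\in(0,\pi/2)$ such that $\Delta^2e^{5j\chi}$ is real and positive. Put $\eta=1/(8q^2)$ and $b_0=\frac12\min\{\chi,\pi/2-\chi\}$. For a parameter $|b|\le b_0$, set, in per unit,
$$z=e^{j\chi},\qquad w_0=\rho e^{j\chi},\qquad w_g=\rho e^{j(\chi-b)},\qquad w_i=\frac\rho\eta e^{j(\chi+b)}\quad(i\le q). \tag{6}$$
Fix $\rho$ so large that the resulting $a_0,\dots,a_g$ lie in the open first quadrant for every such $b$. For distinct leaves $i,l$, we obtain
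$$Y_{ig}=Y_{gi}=-\sigma,\qquad Y_{il}=-\sigma\eta e^{-2jb},\qquad \sigma=\frac{V_{\rm nom}^2\eta}{\omega_{\rm nom}|\Delta|^2\rho^3}>0.$$
Finally, choose
$$P_e=\omega_{\rm nom}\sum_{l=1}^g\Re Y_{el},\qquad D_1=\dots=D_q=D,\qquad D_g=2qD. \tag{7}$$

### 5.2 Error dynamics

The electrical states satisfy $\dot{\mathbf x}=\mathbf A\mathbf x+\mathbf B\,\mathrm{col}(e^{j\theta_e})$. Add the DER storages of Assumption 1 to the line and capacitor energies. The port powers cancel, so the sum has a negative definite derivative when $E=0$. In the corresponding Hermitian norm, $\|e^{\mathbf At}\|\le e^{-\alpha t}$ for some $\alpha>0$. In particular, all solutions of the microgrid exist for $t\ge0$.

Put $\tilde{\mathbf A}=\mathbf A-j\omega_{\rm nom}\mathbf I$ and
$$\vartheta_e=\theta_e-\omega_{\rm nom}t,\qquad \nu_e=\dot\vartheta_e,\qquad \zeta=e^{-j\omega_{\rm nom}t}\mathbf x+\tilde{\mathbf A}^{-1}\mathbf B\,\mathrm{col}(e^{j\vartheta_e}).$$
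Thus $\zeta$ is the deviation from the phasor steady state, and
$$\dot\zeta=\tilde{\mathbf A}\zeta+j\tilde{\mathbf A}^{-1}\mathbf B\,\mathrm{col}(e^{j\vartheta_e}\nu_e).\tag{8}$$
With $\psi_i=\vartheta_g-\vartheta_i$ and $H=\sum_{i\le q}h(\psi_i)$, the power mismatches in (3) are exactly
$$\begin{aligned}
p_g&=\sigma H+\tilde p_g,\\
p_i&=\sigma h(\psi_i)+\sigma\eta\sum_{l\le q}\big[\cos2b\;h(\psi_i-\psi_l)+\sin2b\,\sin(\vartheta_i-\vartheta_l)\big]+\tilde p_i,
\end{aligned}\tag{9}$$
where each $\tilde p_e$ is real-linear in $\zeta$.

Write $|\nu|=\sum_e|\nu_e|$. Choose $c>0$ such that the last term of (8) has norm at most $c|\nu|$ and $\sum_e|\tilde p_e|\le c\|\zeta\|$. Then
$$\tfrac{d}{dt}\|\zeta\|\le-\alpha\|\zeta\|+c|\nu|. \tag{10}$$
The constants $\alpha$ and $c$ can be chosen uniformly for $|b|\le b_0$. They do not depend on damping or inertia. We require
$$D\ge\max\{96qc^2/\alpha,\ 2\sigma/\alpha\}. \tag{11}$$

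## 6. Convergence of the extremal microgrid

### 6.1 Balance equations

Define the angle differences corrected for momentum,
$$u_i=\psi_i+\frac{J_g}{D_g}\nu_g-\frac{J_i}{D}\nu_i.$$
By (3), $D\dot u_i=p_i-p_g/(2q)$. The sine terms of (9) cancel on summing over the leaves, and $\cos2b>0$. So, for every $b$,
$$D\sum_{i\le q}\dot u_i\ge\tfrac12\sigma H-c\|\zeta\|. \tag{12}$$

The inequality $h(\psi_i-\psi_l)\le2h(\psi_i)+2h(\psi_l)$ gives $\eta\sum_lh(\psi_i-\psi_l)\le H/(4q)$. For $b=0$, it follows that
$$D\dot u_i\le\sigma h(\psi_i)-\frac{\sigma H}{4q}+c\|\zeta\|,\qquad \sum_e|p_e|\le3\sigma H+c\|\zeta\|. \tag{13}$$

Put $\kappa=1/(12q)$ and
$$W=\frac{4c}{\alpha D}\|\zeta\|+\kappa\sum_e\frac{J_e}{D_e}|\nu_e|.$$
By (3), $(J_e/D_e)\frac d{dt}|\nu_e|\le-|\nu_e|+|p_e|/D$. Combining this with (10), (11) and (13), we obtain for $b=0$
$$D\dot W\le\frac{\sigma H}{4q}-3c\|\zeta\|-\frac{\kappa D}2|\nu|. \tag{14}$$

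### 6.2 Small-signal modes

The set $\Gamma=\{\psi=0 \bmod 2\pi,\ \nu=0,\ \zeta=0\}$ is the orbit of a circular limit cycle with frequency $\omega_{\rm nom}$.

**Lemma 3.** *Under (11), the following hold for all positive inertias. If $b=0$, then $k=g-1$. If $b\ne0$ and $g\ge3$, then $k=1$; in this case $\lambda_1=0$ for $b>0$, and $\lambda_1>0$ for $b<0$.*

*Proof.* Linearize (3), (8) and (9), and eliminate the stable $\zeta$-dynamics. The modes with $\Re s\ge0$ are, with multiplicity, the zeros of $\det\Pi(s)$, where
$$\Pi(s)=s^2\mathbf J+s(\mathbf D+\mathbf R(s))+\mathbf L .$$
Here $\mathbf J$ and $\mathbf D$ are the diagonal inertia and damping matrices. The matrix $\mathbf L$ is $\sigma\eta\sin2b$ times the Laplacian of the complete graph on the leaves, with a zero row and column for the hub.

The transfer matrix $\mathbf R$ from $\nu$ to $\tilde p$ has a real impulse response whose $\ell^1$ operator norm is at most $c^2e^{-\alpha t}$. So $\|\mathbf R(s)\|_2\le\sqrt g\,c^2/\alpha<D$, and $\mathrm{He}\{\mathbf D+\mathbf R(s)\}\succ0$ for $\Re s\ge0$.

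For $s\ne0$ and $\mathbf v\ne0$,
$$\Re\frac{\mathbf v^*\Pi(s)\mathbf v}{s}=\Re s\;\mathbf v^*\mathbf J\mathbf v+\mathbf v^*\mathrm{He}\{\mathbf D+\mathbf R(s)\}\mathbf v+\Re(1/s)\,\mathbf v^*\mathbf L\mathbf v.$$
This is positive for imaginary $s$. When $b\ge0$, it is also positive for $\Re s>0$. There are no modes at these points.

The compression of $\mathbf D+\mathbf R(0)$ to $\ker\mathbf L$ is invertible. A Schur complement then shows that $\det\Pi$ vanishes at $s=0$ to order exactly $\dim\ker\mathbf L$. This dimension is $g$ for $b=0$ and $2$ for $b\neq0$, which gives the values of $k$.

Let $b<0$ and $g\ge3$. If $J_1=J_2$, the symmetry exchanging these two leaves makes $\mathbf e_1-\mathbf e_2$ an eigenvector of $\Pi(s)$. For real $s\ge0$, its eigenvalue is real and continuous. It is negative at $s=0$ and positive for large $s$, so there is a positive mode. As the inertias vary, the number of modes on the imaginary axis stays constant. Hence so does the number in the right half-plane. $\square$

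### 6.3 Main result

**Proposition 3.** *Let $g\ge2$ and let Assumption 1 hold. Consider the microgrid (3)–(4) designed by (6)–(7), with $|b|\le b_0$ and $D$ satisfying (11).*

*(i) For all positive inertias, $\Gamma$ is the only orbit of a circular limit cycle.*

*(ii) If $b=0$ and $\max_eJ_e\le D^2/(48q\sigma)$, then $\Gamma$ is globally attractive and $k=g-1$. Every solution approaches a solution on $\Gamma$ with error $O(1/t)$.*

*(iii) If $b\ne0$ and $g\ge3$, then $\Gamma$ is not globally attractive for any positive inertias. For $b<0$, its basin has measure zero.*

*(iv) If $b=0$ and $J_e=TD_e$ for all $e$, with $T>16D/\sigma$, then $\Gamma$ is not globally attractive.*

*Proof.* (i) On a circular limit cycle, all $\nu_e$ equal a constant $\bar\nu$, and $u_i$ and $\|\zeta\|$ are constant. Then (10) gives $\alpha\|\zeta\|\le gc|\bar\nu|$, and (12) gives $\sigma H\le2c\|\zeta\|$. The swing equation of the hub yields
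$$2qD|\bar\nu|=|p_g|\le3c\|\zeta\|\le3gc^2|\bar\nu|/\alpha .$$
Since $2q\ge g$, (11) forces $\bar\nu=0$. Hence $\zeta=0$ and $H=0$.

(ii) Lift the angles to $\mathbb R$. As in the cell-structure method [4], we first confine them. Let $v_i=u_i+W$. By (13) and (14),
$$D\dot v_i\le\sigma h(\psi_i)-2c\|\zeta\|-\tfrac12\kappa D|\nu|.$$
By (11) and the bound on the inertias,
$$\sigma|v_i-\psi_i|\le\frac{4c\sigma}{\alpha D}\|\zeta\|+\frac{2\sigma\max_eJ_e}D|\nu|\le2c\|\zeta\|+\tfrac12\kappa D|\nu|.$$
Since $h$ is 1-Lipschitz, $D\dot v_i\le\sigma h(v_i)$. Multiples of $2\pi$ are equilibria of the comparison equation, so each $v_i$ is bounded above.

Next let $S=\sum_iu_i-W$. It is bounded above because $S\le\sum_iv_i$. By (12) and (14),
$$D\dot S\ge\tfrac14\sigma H+2c\|\zeta\|+\tfrac12\kappa D|\nu|. \tag{15}$$
Thus $S$ increases to a finite limit $S_\infty$, and $\mathcal N=H+\|\zeta\|+|\nu|$ is integrable.

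The rest is a Łojasiewicz-type length argument. By (3), (8) and (13), the speed of $(\vartheta,\nu,\zeta)$ is at most a constant times $\mathcal N$. So this vector converges, and $\mathcal N=0$ at its limit. By (15), its distance to the limit is $O(S_\infty-S)$.

Near the limit, $H$ is comparable to $|\psi-\psi_\infty|^2$, so
$$S_\infty-S=O\big(|\psi-\psi_\infty|+|\nu|+\|\zeta\|\big)=O(\sqrt{\mathcal N}).$$
Then (15) gives $\dot S\ge c'(S_\infty-S)^2$ for large $t$ and some $c'>0$. Hence $S_\infty-S=O(1/t)$. The value of $k$ is given by Lemma 3.

(iii) By Lemma 3, $k=1<g-1$, so Proposition 1 excludes global attractivity. For $b<0$, we have $\lambda_1>0$, and (F1) shows that the basin is null.

(iv) We construct a running solution, as for the classical driven pendulum. Put $\gamma=\sigma/(2D)$. Start with equal leaf angles, $\nu_i=0$ for the leaves, $\nu_g=\gamma$ and $\zeta=0$. By symmetry, all $\psi_i$ equal a common $\psi$ for all time.

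From (3), (13) and $H\le2q$, we have $T\frac d{dt}|\nu|\le-|\nu|+(6q\sigma+c\|\zeta\|)/D$. Together with (10) and (11), this makes the region
$$|\nu|\le7q\sigma/D,\qquad \|\zeta\|\le\sigma/(8c)$$
forward invariant. The equation for $u_i$ becomes
$$T\ddot\psi+\dot\psi=\gamma\big(1-\cos\psi+\varepsilon(t)\big),\qquad|\varepsilon(t)|\le\tfrac14 .$$
The energy $\mathcal E=\frac12T\dot\psi^2+\gamma\sin\psi$ satisfies $\dot{\mathcal E}=\dot\psi\,(\gamma(1+\varepsilon)-\dot\psi)$. This is nonnegative while $\gamma/4\le\dot\psi\le3\gamma/4$.

A passage of $\dot\psi$ from $3\gamma/4$ down to $\gamma/4$ would change $\mathcal E$ by at most $-T\gamma^2/4+2\gamma$, which is negative because $T\gamma>8$. Such a passage is impossible. Since $\dot\psi(0)=\gamma$, we have $\dot\psi>\gamma/4$ for all $t\ge0$, and the DERs never synchronize. $\square$

Three comments follow. First, part (ii) attains the mode count of Proposition 1(i). Its rate exponent cannot be improved, by Proposition 1(ii). Part (iv) shows that, for a fixed network in this family, the inertia bound has the correct order $D^2$.

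Second, every member of the family has linear resistive loads, satisfies the passivity condition, and has a unique circular limit cycle. Parts (iii) and (iv) therefore contradict the proposition in [1, Section 5.3] for every $g\ge2$. The proof in [1] also uses a nondegeneracy assumption on the phase derivative of its storage function. That assumption is presented there as obtainable by perturbing the storage, and we have not verified it. If it were instead used as a restriction that rescues the conclusion, it would have to exclude every smooth microgrid of this model with $k<g-1$.

Third, for $g\ge3$ and $b>0$, the retuning adds positive synchronizing torque between the leaves. It damps $g-2$ previously undamped modes and destabilizes none. By Proposition 1, this small-signal improvement necessarily destroys global convergence.

## 7. Conclusion

For smooth, time-invariant, angle-symmetric microgrids with $g\ge2$ reference frames, convergence from every initial condition requires at least $g-1$ undamped modes. Almost every solution then has infinite integrated error. The controller of [1] attains both limits on a suitably tuned star network, although passivity and uniqueness alone do not ensure convergence. That network is an extremal example, with heavy shunts and exact tuning, and is not proposed for operation.

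The bounds do not cover discontinuous, hybrid or randomized control. We have also not determined whether the codimension bound of Proposition 2 is sharp for $0<k<g-1$.
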